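# Metric subregularity of order q and the structure of solution sets of inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider finite dimensional inclusions $f(x)+G(x)\ni0$, where $G$ has a closed semialgebraic graph and the continuous map $f$ admits semialgebraic approximations of order $\mu$ and of bounded complexity, such as Taylor polynomials. We show that metric subregularity of order $q$ with $\mu q>1$ forces the solution set to share several metric properties of semialgebraic sets. Near each solution there is an integer $\ell$ such that the solution set is contained in finitely many $\ell$-dimensional Lipschitz graphs, and coincides with such a graph around some nearby points. The number of graphs and their Lipschitz constants depend only on the dimensions, the exponents and the complexity. This partial converse to the Łojasiewicz inequality yields a Bézout-type bound on the measure of the solution set. When $f$ is of class $C^p$ the structure theorem holds for every $q\ge1/p$, while for $q<1/p$ every nonempty closed set occurs as a solution set.

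**MSC:** 49J53, 49J40, 14P10, 28A75

**Keywords:** Metric subregularity of order $q$ • Łojasiewicz inequality • Variational inclusions • Nonisolated solutions • Lipschitz graphs

## 1. Introduction

The model for all error bounds with a Hölder exponent is the following theorem [14].

**Łojasiewicz inequality.**
*If $f:\mathbb R^n\to\mathbb R^m$ is analytic and $f(\bar x)=0$, then there are $\kappa,q>0$ such that $d(x,f^{-1}(0))\le\kappa\|f(x)\|^q$ for all $x$ near $\bar x$.*

For set-valued mappings, its conclusion has become a definition.

**Definition 1.1.**
Let $q\in(0,1]$ and $\bar y\in F(\bar x)$. The mapping $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is *$[q]$-metrically subregular at $\bar x$ for $\bar y$* if, for some $\kappa>0$,
$$d(x,F^{-1}(\bar y))\le\kappa\,d(\bar y,F(x))^q\qquad\text{for all }x\text{ near }\bar x.\tag{1}$$

Every mapping with a closed semialgebraic graph has this property for some $q$; see [11]. In the study of Newton-type methods at nonisolated solutions, (1) is instead taken as a hypothesis; see [7] for $q=1$ and [10, 12] for recent developments. Gaydu, Geoffroy and Jean-Alexis [8] used it for the inclusion
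$$f(x)+G(x)\ni0.\tag{2}$$
Given approximations satisfying $\|f(x)-a(z,x)\|\le M\|x-z\|^\mu$, they introduced the sets
$$\Sigma(z)=\{x\mid 0\in a(z,x)+M\|x-z\|^\mu B+G(x)\}.\tag{3}$$
They proved that, if $\mu q>1$ and $\kappa M^q$ is small, some sequence with $x_{k+1}\in\Sigma(x_k)$ converges superlinearly to a solution.

Nothing is assumed in [8] about the shape of the solution set $S$, and we ask how degenerate it can be. Smoothness alone gives no restriction, since every closed set is the zero set of a $C^\infty$ function. Subregularity alone gives none either, as distance functions show.

Some consequences of the two properties together are known. For smooth equations with $q=1$, Behling and Iusem [3] proved that $S$ is a manifold. Rebjock and Boumal [17] obtained the same conclusion for the minimizers of a $C^2$ function with quadratic growth. For smaller $q$ singularities appear, and the closest result is Thom's theorem [19]: the zero set of a $C^\infty$ map satisfying a Łojasiewicz inequality has a dense open subset of smooth points. This does not bound the dimension of the remaining points or the volume of the smooth part. Yomdin [20] bounded the volume of the zero set of a function close to a polynomial, but only in dimension $n-1$. To our knowledge, the local finiteness of the measure of $S$ in its own dimension has not been established, even for $C^\infty$ equations.

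We prove that $S$ has a stronger property, which for semialgebraic sets follows from [9].

**Definition 1.2.**
A *$k$-dimensional $L$-Lipschitz graph* is a set $\{v+g(v)\mid v\in V\}$, where $V\subset\mathbb R^n$ is a subspace of dimension $k$ and $g:V\to V^\perp$ is $L$-Lipschitz. A point of a set $S$ is *regular of dimension $k$* if $S$ coincides with a $k$-dimensional Lipschitz graph in a neighborhood of that point.

For smooth data, our result reads as follows.

*Let $f$ be of class $C^p$, let $G$ have a closed semialgebraic graph, and let $f+G$ be $[q]$-metrically subregular at $\bar x$ for $0$, with $q\ge1/p$. Then there is an integer $\ell$ such that $\bar x$ is a limit of regular points of $S$ of dimension $\ell$, and $S$ is contained near $\bar x$ in finitely many $\ell$-dimensional Lipschitz graphs.*

The threshold $1/p$ is exact. The general statement, Theorem 3.2, needs no differentiability and has uniform constants. Its starting point is to regard the set (3), for $z\in S$, as a description of $S$ which is accurate *at all small scales around $z$ at once*.

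Limits of rescaled sets are a standard tool for sets that are well approximated by a class of models; see [1, 2], where the model may change with the scale. Lemma 2.5 is in the spirit of Mostowski's regular projection theorem [16]. The hypothesis of Lemma 2.6 was used by Martikainen and Orponen [15] to extract one large Lipschitz piece of a set. We need a finite cover, which we obtain with the help of shifted grids as in [6].

Section 2 proves the structure theorem for closed sets that have semialgebraic models. In Section 3 we apply it to (2), show that it is sharp, and estimate the cost of approximating all solutions.

### Notation

Norms are Euclidean. We write $B_r(x)$ for the closed ball, $B_r=B_r(0)$ and $B=B_1$. The $k$-dimensional Hausdorff measure is $\mathcal H^k$. For nonempty sets $A,A'\subset\mathbb R^n$ we put
$$A_{z,r}=\frac{A-z}{r},\qquad\Delta(A,A')=\max_{v\in B}|d(v,A)-d(v,A')|.$$
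The function $\Delta$ satisfies the triangle inequality. A semialgebraic set has *complexity at most $D$* if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. No bound is placed on the coefficients.

## 2. Sets with semialgebraic models

We use the following facts. The first two are in [4], and the third is in [5, 13].

**(S1)** A set defined by a fixed first-order formula from real parameters and sets of bounded complexity has bounded complexity. The boundary of a set of complexity at most $D$ lies in the zero set of a nonzero polynomial of degree at most $D^2$.

**(S2)** Semialgebraic maps do not increase dimension. A nonempty semialgebraic set of dimension $k$ is a $k$-dimensional $C^1$ manifold near one of its points, and one of its coordinate projections to $\mathbb R^k$ has nonempty interior.

**(S3)** A Hausdorff limit of compact semialgebraic sets of bounded complexity is semialgebraic.

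**(S4)** If $A$ is semialgebraic and $z\in A$, there are a closed semialgebraic cone $T$ and $\alpha>0$ such that $\Delta(A_{z,r},T)=O(r^\alpha)$ as $r\downarrow0$.

To see (S4), note that each function $r\mapsto d(v,A_{z,r})$ is bounded and semialgebraic, so it has a limit. This limit is $d(v,T)$, where $T$ is the tangent cone. The convergence is uniform on $B$ by equicontinuity, and a semialgebraic function of $r$ tending to $0$ is $O(r^\alpha)$.

**Definition 2.1.**
A closed set $S\subset\mathbb R^n$ *has $(D,\delta)$-models* on an open set $U$ if, for every $z\in S\cap U$, there is a semialgebraic set $\Sigma(z)$ of complexity at most $D$ such that
$$S\cap U\subset\Sigma(z),\qquad d(x,S)\le\delta\|x-z\|\quad\text{for all }x\in\Sigma(z)\cap U.$$

This property is invariant under translations and dilations.

A ball $B_r(z)$ is *admissible* if $z\in S$ and $B_{2r}(z)\subset U$. For $x$ in such a ball, only points of $B_{2r}(z)$ matter in computing $d(x,S)$ and $d(x,\Sigma(z))$. Hence
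$$\Delta(S_{z,r},\Sigma(z)_{z,r})\le2\delta.\tag{4}$$

An admissible ball $B_r(z)$ is *$(k,\varepsilon)$-flat* if $\Delta(S_{z,r},V)\le\varepsilon$ for some subspace $V$ of dimension $k$. If $y\in S$ and $B_s(y)\subset B_r(z)$, then $B_s(y)$ is admissible too. Moreover $d(y,z+V)\le r\Delta(S_{z,r},V)$, which gives
$$\Delta(S_{y,s},V)\le\frac{2r}{s}\,\Delta(S_{z,r},V).\tag{5}$$

**Lemma 2.2.**
*Let the sets $S_j\ni0$ have $(D,\delta_j)$-models $\Sigma_j(\cdot)$ on open sets containing $B_2$, with $\delta_j\to0$. Along a subsequence, the closures of $\Sigma_j(0)\cap B_2$ converge to a compact semialgebraic set $T$.*

*Let $O\subset B_{1/2}$ be an open ball centered at $0$, let $k=\dim(T\cap O)$ and let $\varepsilon>0$. Then, for large $j$ in this subsequence, $O$ contains a ball which is $(k,\varepsilon)$-flat for $S_j$.*

**Proof.** The first assertion follows from compactness of the Hausdorff metric and (S3). By (4), $\Delta(S_j,T)\to0$.

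Choose $v\in T\cap O$ near which $T$ is a $k$-dimensional $C^1$ manifold, and let $V$ be its tangent space at $v$. Fix $s>0$ such that $B_{2s}(v)\subset O$ and $\Delta(T_{v,s},V)\le\varepsilon/2$. There are points $y_j\in S_j$ converging to $v$, and
$$\Delta\big((S_j)_{y_j,s},T_{v,s}\big)\le\frac{\Delta(S_j,T)+\|y_j-v\|}{s}\to0.$$
So $B_s(y_j)$ is as required for large $j$. □

The next lemma improves flatness on a smaller ball without loss of dimension.

**Lemma 2.3.**
*There is $\varepsilon_0=\varepsilon_0(n,D)\in(0,1/10)$ such that, for every $\varepsilon>0$, some $\delta=\delta(n,D,\varepsilon)>0$ has the following property. Let $S$ have $(D,\delta)$-models and let $B_r(z)$ be admissible. Suppose that either $k=0$ or $B_r(z)$ is $(k,\varepsilon_0)$-flat. Then $B_{r/4}(z)$ contains a $(k',\varepsilon)$-flat ball with $k'\ge k$.*

**Proof.** We may take $z=0$ and $r=1$. We first choose $\varepsilon_0$.

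Let $V$ be a subspace of dimension $k\ge1$, let $\pi$ be the orthogonal projection onto $V$, and put $Y=\pi(\Sigma(0)\cap B_{1/5})$. By (S1), the boundary of $Y$ in $V$ lies in the zero set of a nonzero polynomial $P$ on $V$, whose degree is bounded in terms of $n$ and $D$. Let $w$ maximize $|P|$ on $V\cap B_{1/10}$. By equivalence of norms on polynomials of bounded degree, $\|\nabla P\|\le C(n,D)|P(w)|$ on $V\cap B$. So there is $\varepsilon_0(n,D)\in(0,1/10)$ such that $P$ has no zero in $V\cap B_{\varepsilon_0}(w)$.

Suppose that $\Delta(S,V)\le\varepsilon_0$. Then some $y\in S$ satisfies $\|y-w\|\le\varepsilon_0$, and $\pi y\in Y$. The connected set $V\cap B_{\varepsilon_0}(w)$ meets $Y$ and misses its boundary. Therefore
$$V\cap B_{\varepsilon_0}(w)\subset\pi(\Sigma(0)\cap B_{1/5}).\tag{6}$$

Now suppose that, for some $\varepsilon$ and $k$, there are counterexamples $S_j$ with $\delta_j\to0$. Let $T$ be given by Lemma 2.2. If $k\ge1$, we may assume that the subspaces and the centers in (6) converge. It follows that a projection of $T\cap B_{1/5}$ contains a $k$-dimensional ball. Thus $k'=\dim(T\cap\operatorname{int}B_{1/4})\ge k$, which is also true when $k=0$. Lemma 2.2 now gives a contradiction. □

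**Proposition 2.4 (Existence of regular points).**
*There is $\delta_1=\delta_1(n,D)>0$ such that, if $S$ has $(D,\delta_1)$-models, then every admissible ball contains a regular point of $S$. If the ball is $(k,\varepsilon_0)$-flat, it contains a regular point of dimension at least $k$.*

**Proof.** Put $\varepsilon=\varepsilon_0/100$ and let $\delta_1\le\varepsilon$ be given by Lemma 2.3. Call $y$ a *$k$-point* if it is the center of arbitrarily small $(k,4\varepsilon)$-flat balls.

*Step 1. If $B_r(z)$ and $k$ are as in Lemma 2.3, then $B_{r/4}(z)$ contains a $k'$-point with $k'\ge k$.*

Iterating Lemma 2.3, we obtain $(k_i,\varepsilon)$-flat balls $B_{r_i}(z_i)\subset B_{r/4}(z)$ with $k\le k_1\le k_2\le\cdots$ and
$$B_{r_{i+1}}(z_{i+1})\subset B_{r_i/4}(z_i).$$
Their common point $y$ belongs to $S$. By (5), the ball $B_{r_i/2}(y)$ is $(k_i,4\varepsilon)$-flat. The claim follows since $k_i$ is eventually constant.

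*Step 2. Flatness at all small scales.*

Let $O$ be the interior of the given ball. Let $\ell$ be the largest integer such that $O$ contains an $\ell$-point. By Step 1, $\ell$ exists, and $\ell\ge k$ in the flat case. Let $Z\subset S$ be the closure in $O$ of the set of $\ell$-points of $O$. The sets
$$Z_i=\{z\in Z\mid\Delta(S_{z,r},S_{z,s})\le5\varepsilon\ \text{ for all }r,s\in(0,1/i]\}$$
are closed in $Z$. They cover $Z$ by (4) and (S4).

Since $Z$ is locally compact, Baire's theorem shows that some $Z_i$ has nonempty interior in $Z$. This interior contains an $\ell$-point $z_0$. Choose $r_0\le1/i$ and an $\ell$-dimensional subspace $V$ with $\Delta(S_{z_0,r_0},V)\le4\varepsilon$. For $z$ near $z_0$ we have $\Delta(S_{z,r_0},V)\le5\varepsilon$. Hence, for all $z\in Z$ near $z_0$,
$$\Delta(S_{z,r},V)\le10\varepsilon\qquad\text{whenever }0<r\le r_0.\tag{7}$$

*Step 3. The sets $S$ and $Z$ coincide near $z_0$.*

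Suppose that $y\in S\setminus Z$ is sufficiently close to $z_0$. Let $z$ be a point of $Z$ nearest to $y$, and put $t=\|y-z\|>0$. By (7) with $r=2t$ and by (5), the ball $B_t(y)\subset O$ is $(\ell,40\varepsilon)$-flat. By Step 1, $B_{t/4}(y)$ contains an $\ell'$-point with $\ell'\ge\ell$. Maximality gives $\ell'=\ell$, so this point lies in $Z$. This contradicts the definition of $t$.

*Step 4. The point $z_0$ is regular of dimension $\ell$.*

Choose $\rho\le r_0/2$ such that (7) holds for all $z\in E=S\cap B_\rho(z_0)$. Let $\pi$ be the orthogonal projection onto $V$. For $y,z\in E$, relation (7) gives $d(y-z,V)\le\|y-z\|/10$. Thus $E$ is the graph of a $1$-Lipschitz map on $\pi(E)$. By Kirszbraun's theorem this map extends to $V$.

It remains to show that $\pi(E)$ is a neighborhood of $\pi z_0$ in $V$. Otherwise, take $w\in V\setminus\pi(E)$ close to $\pi z_0$, and let $z\in E$ minimize $t=\|w-\pi z\|>0$. Then $z$ is close to $z_0$. By (7), there is $y\in S$ with
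$$\|y-(z+w-\pi z)\|\le t/10.$$
This point belongs to $E$ and satisfies $\|\pi y-w\|<t$, a contradiction. □

We now bound the whole set in terms of its regular points. For a set $E$, a point $z$, a subspace $W$ and $\eta>0$, let
$$\Lambda(E,z,W,\eta)=\big\{i\in\mathbb Z\ \big|\ \exists x\in E:\ 2^{i-1}<\|x-z\|\le2^i,\ \ d(x-z,W)\le\eta\|x-z\|\big\}.$$
These are the scales at which $E$ meets a cone around $z+W$.

**Lemma 2.5.**
*There are $\delta_2>0$, $\eta\in(0,1)$ and $K\in\mathbb N$, depending only on $n$ and $D$, with the following property. Let $S$ have $(D,\delta_2)$-models on $U$, and let $z\in S$ satisfy $B_8(z)\subset U$. Suppose that $0\le\ell<n$ and that $U$ contains no regular point of dimension greater than $\ell$. Then there is a subspace $W$ of dimension $n-\ell$ such that $\Lambda(S\cap B_1(z),z,W,\eta)$ has at most $K$ elements.*

**Proof.** Otherwise, for some fixed $\ell$ and infinitely many $j$, there are counterexamples $S_j$ with $z=0$, $\delta_2=\eta=1/j$ and $K=j$. We pass to subsequences freely.

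*Choice of $W$.* For each set $I\subset\{1,\dots,n\}$ with $\ell$ elements, let $x_I\in\mathbb R^\ell$ denote the corresponding coordinates of $x$, and put
$$\varphi_I(x)=\Big(\|x\|,\frac{x_I}{\|x\|}\Big),\qquad Y_{j,I}=\varphi_I(\Sigma_j(0)\setminus\{0\})\subset\mathbb R\times\mathbb R^\ell.$$
By (S1), the boundary of $Y_{j,I}$ lies in the zero set of a nonzero polynomial of degree at most $D'=D'(n,D)$. Write this polynomial as
$$P_{j,I}(t,w)=\sum_{i=0}^{D'}c_{j,I,i}\,t^i\,Q_{j,I,i}(w),\qquad c_{j,I,i}\ge0,\qquad\max_{[-2,2]^\ell}|Q_{j,I,i}|=1,$$
taking $Q_{j,I,i}=1$ when $c_{j,I,i}=0$. We may assume that each $Q_{j,I,i}$ converges to a nonzero polynomial $Q_{I,i}$. By (S2), the set
$$A=\Big\{v\in\mathbb R^n\ \Big|\ \|v\|=1,\ \prod_iQ_{I,i}(v_I)=0\ \text{ for every }I\Big\}$$
has dimension less than $\ell$. If $\ell=0$, it is empty and we take $W=\mathbb R^n$.

If $\ell\ge1$, the $\ell\times n$ matrices that annihilate some vector of $A$ form a set of dimension at most $\ell-1+\ell(n-1)<\ell n$. We let $W$ be the kernel of a matrix of rank $\ell$ outside this set. In both cases $\dim W=n-\ell$ and $W\cap A=\emptyset$.

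*Choice of a scale.* Call $t>0$ *critical* for $j$ if $c_{j,I,i}t^i=c_{j,I,i'}t^{i'}\ne0$ for some $I$ and some $i\ne i'$. The number of critical radii is bounded independently of $j$. On the other hand, $\Lambda(S_j\cap B,0,W,1/j)$ has more than $j$ elements. We can therefore choose nonzero points $x_j\in S_j\cap B$, with norms $t_j$, such that $d(x_j,W)\le t_j/j$ and the distance from $\log t_j$ to the logarithms of the critical radii tends to infinity.

We may assume that $x_j/t_j\to v\in W$. Since $v\notin A$, there is $I$ such that $Q_{I,i}(v_I)\ne0$ for every $i$. Hence there are $b>0$ and a closed ball $H\subset[-2,2]^\ell$ centered at $v_I$ such that $|Q_{j,I,i}|\ge b$ on $H$ for all $i$ and all large $j$.

By the choice of $t_j$, the largest of the numbers $c_{j,I,i}t_j^i$, $0\le i\le D'$, exceeds all the others by a factor tending to infinity. So, for large $j$, the polynomial $P_{j,I}$ has no zero in $[t_j/2,t_j]\times H$. This connected set contains the point $\varphi_I(x_j)$ of $Y_{j,I}$. Consequently
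$$[t_j/2,t_j]\times H\subset Y_{j,I}.\tag{8}$$

*Conclusion.* Apply Lemma 2.2 to the sets $S_j/(4t_j)$, with the rescaled models. By (8), the limit $T$ satisfies $\varphi_I(T\setminus\{0\})\supset[1/8,1/4]\times H$. Thus $k=\dim(T\cap\operatorname{int}B_{1/2})\ge\ell+1$. For large $j$, Lemma 2.2 gives a $(k,\varepsilon_0)$-flat ball for $S_j$. Proposition 2.4 then gives a regular point of dimension greater than $\ell$, a contradiction. □

The last ingredient concerns arbitrary sets.

**Lemma 2.6.**
*Let $E\subset\mathbb R^n$ be bounded, let $W$ be a subspace of dimension $n-\ell$, and let $\eta\in(0,1)$. Suppose that $\Lambda(E,x,W,\eta)$ has at most $K$ elements for every $x\in E$. Then $E$ is contained in a union of $\ell$-dimensional $(2/\eta)$-Lipschitz graphs, whose number is bounded in terms of $n$, $\eta$ and $K$.*

**Proof.** Say that $x,y\in E$ are *linked at level $i$* if
$$2^{i-1}<\|y-x\|\le2^i,\qquad d(y-x,W)\le\frac\eta2\|y-x\|.$$
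A subset of $E$ without linked pairs is the graph of a $(2/\eta)$-Lipschitz map on a subset of $W^\perp$, and this map extends to $W^\perp$. It suffices to color $E$ with a bounded number of colors so that linked points receive different colors.

*Grids.* Fix an odd integer $h>nK$ and positive integers $\alpha,\beta$ such that
$$2^\alpha\ge16\sqrt n/\eta,\qquad2^{\beta-\alpha}>2h.$$
After a dilation by a power of $2$, we may assume that $\operatorname{diam}E\le2^{\alpha-\beta}$. For $s\in\{0,\dots,h-1\}$ and $i\in\mathbb Z$, the *cubes of level $i$ of grid $s$* are the sets
$$\frac sh(1,\dots,1)+2^{i-\alpha}\big(\nu+[0,1)^n\big),\qquad\nu\in\mathbb Z^n.$$
The *label* of such a cube is the class of $\nu$ modulo $2^{\alpha+1}$. Within one grid, any two cubes are nested or disjoint.

Suppose that $x$ is linked to some point at level $i$. The side $\lambda=2^{i+\beta-\alpha}$ of the cubes of level $i+\beta$ is then at most $1$. Since $h$ is odd, the numbers $s/h+\lambda u$, with $0\le s<h$ and $u\in\mathbb Z$, are distinct integer multiples of $\lambda/h$. Moreover $\lambda/h>2^{i+1}$. So, in each coordinate direction, at most one grid has a cube of level $i+\beta$ with a face normal to that direction meeting $B_{2^i}(x)$. Hence $B_{2^i}(x)$ lies in a single cube of level $i+\beta$ for all but at most $n$ grids.

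The point $x$ is linked at no more than $K$ levels, and $h>nK$. We can therefore choose a grid $s(x)$ for which this inclusion holds at all these levels.

*Active cubes.* Call a cube of level $i$ *active* if it contains a point $x'\in E$ linked at level $i$ to some $y\in E$. Any point $x\in E$ of this cube satisfies $\|x-x'\|\le(\eta/8)\|y-x'\|$. It follows that
$$\frac78\|y-x'\|\le\|y-x\|\le\frac98\|y-x'\|,\qquad d(y-x,W)\le\frac{5\eta}8\|y-x'\|\le\eta\|y-x\|.$$
Thus one of $i-1$, $i$, $i+1$ belongs to $\Lambda(E,x,W,\eta)$. Each point of $E$ therefore lies in at most $3K$ active cubes of each grid.

*Colors.* The color of $x$ consists of $s(x)$ and of $\beta$ lists, one for each residue class modulo $\beta$. The list of a class records the labels of the active cubes of grid $s(x)$ that contain $x$ and whose level is in that class, from the largest cube to the smallest. The number of colors is bounded in terms of $n$, $\eta$ and $K$.

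Let $x$ and $y$ be linked at level $i$, with $s(x)=s(y)$. By the choice of the grid, they lie in the same cube at every level at least $i+\beta$. Their lists for the class of $i$ therefore begin with the same entries, namely those from levels greater than $i$. The next entries are the labels of their cubes of level $i$, both of which are active.

These two cubes are distinct, because their diameter is less than $\|y-x\|$. Their indices $\nu$ differ by at most $2^\alpha$ in each coordinate. Hence their labels differ, and so do the colors of $x$ and $y$. □

**Theorem 2.7.**
*There are $\delta>0$ and $N\in\mathbb N$, depending only on $n$ and $D$, such that the following holds whenever $S$ has $(D,\delta)$-models on $U$ and $S\cap U\ne\emptyset$.*

(i) *The regular points form a dense open subset of $S\cap U$.*

(ii) *Let $\ell$ be the largest dimension of a regular point in $U$. If $B_{17r}(x)\subset U$, then $S\cap B_r(x)$ is contained in a union of $N$ graphs, each $\ell$-dimensional and $N$-Lipschitz.*

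**Proof.** Take $\delta=\min\{\delta_1,\delta_2\}$. Openness in (i) is clear, and density follows from Proposition 2.4.

In (ii) we may assume that $\ell<n$ and $r=1/2$. The set $E=S\cap B_r(x)$ has diameter at most $1$, and Lemma 2.5 gives a subspace $W_z$ for each $z\in E$. Fix a finite $(\eta/2)$-net of the subspaces of dimension $n-\ell$, for the operator norm of their orthogonal projections. Partition $E$ according to a member $W$ of the net within $\eta/2$ of $W_z$. Each part satisfies the hypothesis of Lemma 2.6 with $W$ and $\eta/2$, and the result follows. □

## 3. Solution sets of $[q]$-metrically subregular inclusions

### Problem statement

We return to (2). The map $f:\mathbb R^n\to\mathbb R^m$ is continuous and $G:\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph, so the solution set $S$ is closed. Let $\Omega\subset\mathbb R^n$ be an open set meeting $S$, let $a:\Omega\times\mathbb R^n\to\mathbb R^m$, and let $M,\kappa,\mu>0$. We use three assumptions.

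**(H1)** $\|f(x)-a(z,x)\|\le M\|x-z\|^\mu$ for all $x,z\in\Omega$.

**(H2)** $d(x,S)\le\kappa\,d(0,f(x)+G(x))^q$ for all $x\in\Omega$.

**(H3)** The graphs of $G$ and of all the maps $a(z,\cdot)$ are semialgebraic of complexity at most $D$.

The first two are those of [8]. The third concerns only the subproblems (3), and does not require $f$ to be semialgebraic or analytic. It holds when $a(z,\cdot)$ is a Taylor polynomial of fixed degree and $G$ is the normal cone mapping of a closed convex semialgebraic set. This covers equations, complementarity problems, and the Karush–Kuhn–Tucker systems of smooth nonlinear and semidefinite programs.

### Local structure of the solution set

**Lemma 3.1.**
*Assume (H1)–(H3). Let $\mu'\in[1/q,\mu]$ be rational and let $U\subset\Omega$ be an open ball of diameter $\rho$. Then $S$ has $(D',\delta)$-models $\Sigma'(z)$ on $U$, where $D'$ depends only on $n,m,D,\mu'$ and*
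$$\delta=\kappa(2M)^q\rho^{\mu q-1}.$$
*More precisely,*
$$d(x,S)\le\delta\rho\,\big(\|x-z\|/\rho\big)^{\mu'q}\qquad\text{for all }x\in\Sigma'(z)\cap U.\tag{9}$$

**Proof.** On $U$, assumption (H1) holds with $\mu'$ and $M'=M\rho^{\mu-\mu'}$. Define $\Sigma'(z)$ by (3) with these constants. Its complexity is bounded by (S1), and it contains $S\cap U$ by (H1).

If $x\in\Sigma'(z)\cap U$, then $d(0,f(x)+G(x))\le2M'\|x-z\|^{\mu'}$, and (H2) gives (9). Since $\mu'q\ge1$, the right-hand side of (9) is at most $\delta\|x-z\|$. □

Our main result follows. When $\mu q>1$, its condition (10) holds for every sufficiently small $r$.

**Theorem 3.2.**
*Assume (H1)–(H3), and suppose that either $\mu q>1$, or $\mu q=1$ and $\mu$ is rational. There are $c>0$ and $N\in\mathbb N$, depending only on $n,m,D,\mu,q$, with the following property. Let $\bar x\in S$, let $U=\operatorname{int}B_{18r}(\bar x)\subset\Omega$, and suppose that*
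$$\kappa M^q\,r^{\mu q-1}\le c.\tag{10}$$
*Then the following assertions hold.*

(i) *The regular points form a dense open subset of $S\cap U$.*

(ii) *If $\ell$ is the largest dimension of a regular point in $U$, then $S\cap B_r(\bar x)$ is contained in a union of $N$ graphs, each $\ell$-dimensional and $N$-Lipschitz.*

(iii) *Suppose that $\mu q>1$. For every $z\in S\cap U$, the sets $(S-z)/t$ converge to a semialgebraic cone as $t\downarrow0$. Moreover, $S$ is a $C^1$ manifold near each point of a dense open subset of $S\cap U$.*

**Proof.** Fix a rational $\mu'\in[1/q,\mu]$, with $\mu'q>1$ if $\mu q>1$. For $c$ small enough, (i) and (ii) follow from Lemma 3.1 and Theorem 2.7.

For (iii), the argument giving (4), applied with (9), shows that
$$\Delta(S_{z,t},\Sigma'(z)_{z,t})=O(t^{\mu'q-1}).$$
By (S4), there are a closed semialgebraic cone $T_z$ and $\alpha(z)>0$ with $\Delta(S_{z,t},T_z)=O(t^{\alpha(z)})$. Replacing $t$ by $Rt$ shows that the distance functions converge uniformly on every ball $B_R$. This is the first claim.

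Let $O\subset U$ be any open set meeting $S$ in which $S$ coincides with the graph of a Lipschitz map $g$. The relatively closed sets
$$\{z\in S\cap O\mid\Delta(S_{z,t},S_{z,s})\le t^{1/i}\ \text{ whenever }0<s\le t\le1/i\},\qquad i\ge1,$$
cover $S\cap O$. By Baire's theorem, the convergence $S_{z,t}\to T_z$ is uniform for $z$ in some nonempty relatively open set $S'\subset S\cap O$. In particular, $z\mapsto T_z$ is continuous on $S'$.

Let $z\in S'$ and $v\in T_z$. Choose $y_t\in S$ with $(y_t-z)/t\to v$. The sets
$$S_{y_t,t}=S_{z,t}-\frac{y_t-z}{t}$$
converge to $T_z-v$. By uniformity and continuity, they also converge to $T_z$. So $T_z-v=T_z$ for all $v\in T_z$, and the cone $T_z$ is a subspace.

The rescalings of $g$ at the corresponding point therefore converge to a linear map with graph $T_z$. Thus $g$ is differentiable at the points corresponding to $S'$, and its derivative is continuous because $T_z$ is. Together with (i), this proves the second claim. □

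**Corollary 3.3 (Dimension and measure).**
*Assume (H1)–(H3) with $\mu q>1$, and let $\ell$ be the largest dimension of a regular point in $\Omega$.*

(i) *The topological and Hausdorff dimensions of $S\cap\Omega$ both equal $\ell$. Each compact subset of $S\cap\Omega$ can be covered by $O(h^{-\ell})$ balls of radius $h$, as $h\downarrow0$.*

(ii) *If $B_2\subset\Omega$, then*
$$\mathcal H^\ell(S\cap B)\le C\max\{1,\kappa M^q\}^{\frac{n-\ell}{\mu q-1}},\tag{11}$$
*where $C$ depends only on $n,m,D,\mu,q$. In particular, if $S\cap\Omega$ contains no arc, then (2) has at most $C\max\{1,\kappa M^q\}^{n/(\mu q-1)}$ solutions in $B$.*

**Proof.** The set $S\cap\Omega$ contains an $\ell$-dimensional cell. It is locally contained in finitely many Lipschitz graphs of dimension at most $\ell$. Since topological dimension never exceeds Hausdorff dimension, (i) follows.

For (ii), let $r$ be the largest number in $(0,1/18]$ satisfying (10). Cover $S\cap B$ by $O(r^{-n})$ balls of radius $r$ centered on that set. By Theorem 3.2, each contributes $O(r^\ell)$ to the measure, which gives (11). If there is no arc, then $\ell=0$, and $\mathcal H^0$ counts points. □

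**Corollary 3.4 (Smooth data).**
*Let $f$ be of class $C^p$, $p\ge1$, and let $G$ have a closed semialgebraic graph. Suppose that $f+G$ is $[q]$-metrically subregular at $\bar x$ for $0$, with $q\ge1/p$. Then regular points are dense in $S$ near $\bar x$.*

*Let $\ell$ be the largest integer such that every neighborhood of $\bar x$ contains a regular point of dimension $\ell$. For all small $r$, the set $S\cap B_r(\bar x)$ is contained in a union of $N$ graphs, each $\ell$-dimensional and $N$-Lipschitz, and*
$$0<\mathcal H^\ell(S\cap B_r(\bar x))\le Cr^\ell.$$
*Here $N$ and $C$ depend only on $n,m,p$ and the complexity of the graph of $G$. In particular, either $\bar x$ is an isolated solution or each of its neighborhoods contains an arc of solutions.*

**Proof.** Since $d(x,S)\le1$ near $\bar x$, inequality (1) also holds with exponent $1/p$ and constant $\max\{1,\kappa\}$. Let $a(z,\cdot)$ be the Taylor polynomial of degree $p$ at $z$. By continuity of the derivatives of order $p$, (H1) holds with $\mu=p$ and with $M$ as small as we wish, provided that $\Omega$ is a small ball around $\bar x$. We may thus arrange (10) and apply Theorem 3.2 with the exponents $p$ and $1/p$. For small $r$, the largest dimension of a regular point in $U$ is $\ell$. □

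**Remark 3.5.**
Let $\phi:\mathbb R^n\to\mathbb R$ be of class $C^p$, and let $\psi$ be proper, lower semicontinuous and semialgebraic. Suppose that $\phi+\psi$ attains its minimum value $\sigma$ on a set $S$, and that, for some $b>0$,
$$\phi(x)+\psi(x)\ge\sigma+b\,d(x,S)^p$$
near $\bar x\in S$. Then Corollary 3.4 applies to $S$, with $f=\phi-\sigma$ and $G(x)=[\psi(x),\infty)$. It thus provides a counterpart of the manifold theorem of [17] for growth of any integer order.

### Sharpness of the results

**Example 3.6 (The threshold).**
Let $A\subset\mathbb R^n$ be any nonempty closed set. Let $\varrho$ be its regularized distance [18, Chapter VI]. This function is comparable to $d(\cdot,A)$, is smooth outside $A$, and satisfies $|\partial^\gamma\varrho|\le C_\gamma d(\cdot,A)^{1-|\gamma|}$ there.

Take $f=\varrho^{1/q}$ and $G=\{0\}$. Then $S=A$, assumption (H2) holds, and
$$|\partial^\gamma f|\le C'_\gamma\,d(\cdot,A)^{1/q-|\gamma|}\qquad\text{outside }A.$$
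If $q<1/p$, then $f$ is of class $C^p$. So no restriction on $S$ survives below the threshold of Corollary 3.4.

If $q=1/p$, the derivatives of order $p-1$ are Lipschitz, and the Taylor polynomials of degree $p-1$ satisfy (H1) with $\mu=p$. So condition (10) cannot be dropped when $\mu q=1$.

**Example 3.7 (The measure bound).**
Let $\mu$ be an integer with $\mu q>1$, let $\ell<n$, and take
$$f(x)=(\sin\lambda x_1,\dots,\sin\lambda x_{n-\ell}),\qquad G=\{0\},\qquad\lambda\ge1.$$
With Taylor polynomials of degree $\mu-1$, the assumptions hold with $M=O(\lambda^\mu)$ and $\kappa=O(1/\lambda)$. Thus $\kappa M^q=O(\lambda^{\mu q-1})$, while $\mathcal H^\ell(S\cap B)$ is of order $\lambda^{n-\ell}$. For integer $\mu$, the exponent in (11) is therefore optimal.

**Example 3.8 (The nature of the conclusion).**
Let $g:\mathbb R\to[0,\infty)$ be a $C^\infty$ function whose zero set is a Cantor set $A$ of positive measure. Take $f(s,t)=t^2-g(s)^2$ and $G=\{0\}$. Then
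$$|f(s,t)|=|t-g(s)|\,|t+g(s)|\ge d((s,t),S)^2,$$
so (H2) holds with $q=1/2$.

The set $S$ is a union of two graphs, and it has infinitely many loops near each point of $A\times\{0\}$. It is not triangulable, and its nonregular points have positive length. Hence Theorem 3.2 cannot be strengthened to assert triangulability, or regularity almost everywhere, even for $C^\infty$ equations.

### Iterative procedure for approximating all solutions

The subproblems (3) can be used to enclose the solution set in a closed cube $Q\subset\Omega$. Start by retaining $Q$. At each stage, divide every retained cube into $2^n$ equal closed cubes. Retain a new cube $Q'$, with center $z$, if $\Sigma(z)\cap Q'\ne\emptyset$. Let $S_k$ be the union of the sets $\Sigma(z)\cap Q'$ at stage $k$.

**Proposition 3.9.**
*Assume (H1)–(H3) with $\mu q>1$, and let $\ell$ be the dimension of $S\cap\Omega$. As $\varepsilon\downarrow0$, the procedure produces a set $S_k$ with*
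$$S\cap Q\subset S_k\subset S+\varepsilon B$$
*after examining $O(\varepsilon^{-\ell/(\mu q)})$ subproblems if $\ell\ge1$, and $O(\log(1/\varepsilon))$ subproblems if $\ell=0$. The implied constants depend on the inclusion and on $Q$.*

**Proof.** By (H1), $S\cap Q'\subset\Sigma(z)$ for every cube examined, so no solution is discarded. If the cubes of stage $k$ have side $h$, then (H1) and (H2) give
$$d(x,S)\le\kappa(2M)^q(\sqrt n\,h)^{\mu q}\qquad\text{for all }x\in S_k.$$
For small $h$, every retained cube is therefore within distance $h$ of a fixed compact subset of $S\cap\Omega$. By Corollary 3.3, there are $O(h^{-\ell})$ such cubes. It remains to sum over the stages until $h$ is of order $\varepsilon^{1/(\mu q)}$. □

**Remark 3.10.**
Some assumption such as (H3) is necessary. Indeed, $f=0$ and $G(x)=\{d(x,A)\}$ satisfy (H1) and (H2), with $q=1$, for every nonempty closed set $A$. The constants $c$ and $N$ come from compactness arguments, and we have no explicit estimates for them.
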